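# An Error Dichotomy for a Splitting Projection Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the splitting projection algorithm of Kutbi, Latif and Qin, a relaxed forward-backward-forward iteration in which the error of the resolvent step is added back in the correction step. Step sizes and relaxation parameters stay in compact subintervals of $(0,1/L)$ and $(0,1)$, where $L$ is the Lipschitz constant of the forward operator. For each nonempty closed convex set $Z$ in a real Hilbert space, we determine the vanishing error bounds that guarantee weak convergence to a solution for every problem with solution set $Z$. If $Z$ has nonempty interior or is an affine subspace of finite codimension, all of them do, and the convergence is strong. For every other $Z$, exactly the square-summable bounds do. Individual problems can do better. If $Z$ has empty interior and is not affine, then for each $p\in[2,\infty)$ some convex function with minimizer set $Z$ tolerates exactly the $p$-summable bounds. Finite-dimensional piecewise polyhedral problems tolerate all vanishing errors.

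**Keywords:** computational error; extragradient method; maximally monotone operator; splitting algorithm; variational inequality

**MSC:** 47H05; 47H09; 47J25; 90C25

## 1. Introduction—Preliminaries

Throughout, $H$ is a real Hilbert space of arbitrary dimension and $Id$ is its identity mapping. For a nonempty closed convex set $C\subset H$, we write $Proj_C$, $d_C$ and $N_C$ for the metric projection, the distance function and the normal cone mapping. A mapping is non-expansive if it is $1$-Lipschitz continuous, and $Fix(S)$ is the fixed-point set of $S$. A mapping $B:H\rightrightarrows H$ is monotone if
$$\langle v-v',x-x'\rangle\ge0\qquad\text{whenever } v\in Bx,\ v'\in Bx'.$$
It is maximally monotone if it has no proper monotone extension. In that case, the resolvent $J_r=(Id+rB)^{-1}$, $r>0$, is non-expansive and defined on all of $H$. We refer to [1] for these standard notions.

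We fix two sequences of parameters with
$$0<a\le\alpha_n\le b<1,\qquad 0<\underline r\le r_n\le\bar r<\infty. \tag{1}$$
By a *problem* we mean a quadruple $(C,S,A,B)$ such that:

- $C$ is closed and convex, and $S:C\to C$ is non-expansive;
- $A:C\to H$ is monotone and $L$-Lipschitz continuous, with $q:=\bar rL<1$;
- $B$ is maximally monotone and its domain lies in $C$;
- the solution set $F:=Fix(S)\cap(A+B)^{-1}(0)$ is nonempty.

Building on the methods of Korpelevich [2] and Tseng [3], Kutbi, Latif and Qin [4] proposed the algorithm
$$\begin{cases}x_0\in C,\\ y_n=J_{r_n}(x_n-r_nAx_n-e_n),\\ z_n=y_n-r_nAy_n+r_nAx_n+e_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)SProj_Cz_n,\qquad n\ge0.\end{cases}\tag{2}$$
They proved weak convergence for $\sum\|e_n\|<\infty$, assuming in addition that $q<1/\sqrt2$ and that $A$ is sequentially weakly continuous. To allow arbitrary errors $e_n\to0$, they introduced a second algorithm, which projects onto a growing intersection of half-spaces at each step.

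A particular feature of (2) is that the same vector $e_n$ appears twice, with opposite signs. This can be implemented. If an inner solver returns a point $y$ and an element $\zeta\in By$, then $e_n=x_n-r_nAx_n-y-r_n\zeta$ is the residual of that solver, and it is known. The repetition also matters. Suppose that the error occurred only in $z_n$, and take $C=H$, $S=Id$, $A=0$ and $B=N_Z$. Then $x_{n+1}=x_n+(1-\alpha_n)e_n$ whenever $x_n\in Z$, so nonsummable errors could move the iterates back and forth along any segment in $Z$.

Summability is the classical error condition, both for the proximal point algorithm [5] and for Tseng's method [6,7]. Correction steps of the above type were used with relative error criteria by Solodov and Svaiter [8] and by He, Liao and Yang [9]. Cho, Kang and Zhou [10] used square-summable errors in an anchored proximal scheme with such a correction. For bounded nonsummable errors, Zaslavski [11] obtained approximate minimizers of coercive convex functions. More recently, Le, Mordukhovich and Théra [12] bounded the asymptotic distance to the solution set for Tikhonov-regularized proximal and Tseng iterations, under a continuity assumption on the inverse operator. These works give sufficient conditions and error estimates. We know of no work that determines how much error (2) can bear while still converging to a point.

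Call a sequence $\{\varepsilon_n\}$ of nonnegative numbers with $\varepsilon_n\to0$ an *error bound*. A problem *tolerates* $\{\varepsilon_n\}$ if the sequence (2) converges weakly to a point of $F$ for every $x_0\in C$ and all errors with $\|e_n\|\le\varepsilon_n$. We ask the following question.

*Given a nonempty closed convex set $Z$, which error bounds are tolerated by every problem whose solution set is $Z$?*

Only two answers occur (Corollary 1). If $Z$ has nonempty interior or is an affine subspace of finite codimension, then all error bounds are tolerated. Otherwise, exactly the square-summable ones are. The sufficiency of square summability is not new in substance, since it can be read from inequality (2) of [4] under the hypotheses made there. The contributions of this paper are the converse for every set of the second kind, convergence without any summability for sets of the first kind, and the results on individual problems in Theorems 2 and 3.

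For non-affine sets, the converse rests on a second-order drift: an error of size $\varepsilon$ across $Z$ moves the iterate by about $\varepsilon^2$ along $Z$. A drift of this kind is known in sharpness-aware minimization near a smooth valley [13]. Here it has to be produced, and steered, for convex sets with no regularity.

We need four lemmas. The first combines Opial's lemma with the demiclosedness principle.

**Lemma 1** ([1,14])**.** *Let $U:C\to C$ be non-expansive with $Fix(U)\ne\emptyset$, where $C$ is closed and convex, and let $\{x_n\}\subset C$. If $x_n-Ux_n\to0$ and $\lim_n\|x_n-u\|$ exists for each $u\in Fix(U)$, then $\{x_n\}$ converges weakly to a point of $Fix(U)$.*

We use it with an elementary fact. If nonnegative sequences satisfy $a_{n+1}\le a_n-c_n+b_n$ and $\sum b_n<\infty$, then $\{a_n\}$ converges and $\sum c_n<\infty$.

A subset of a Euclidean space is *piecewise polyhedral* if it is a finite union of closed convex polyhedra. The next lemma is in the spirit of Robinson [15].

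**Lemma 2.** *Let $P$ and $Q$ be nonempty piecewise polyhedral sets, and let $\zeta_n\in P$ satisfy $d_Q(\zeta_n)\to0$. Then there are $\zeta_n'\in P\cap Q$ such that $\zeta_n-\zeta_n'\to0$ and the segment $[\zeta_n,\zeta_n']$ lies in $P$ for all large $n$.*

**Proof.** By splitting the sequence into finitely many subsequences, we may assume that $P$ and $Q$ are polyhedra. Since $P-Q$ is closed, $P\cap Q\neq\emptyset$. Hoffman's error bound [16] gives a constant $K$ with $d_{P\cap Q}\le Kd_Q$ on $P$. Take $\zeta_n'=Proj_{P\cap Q}\zeta_n$. $\square$

For a problem and a sequence generated by (2), put
$$T=A+B,\qquad w_n=Proj_Cz_n,\qquad v_n=\frac{x_n-z_n}{r_n},$$
$$\rho_n=\|x_n-y_n\|+\|x_n-Sw_n\|+\|e_n\|.$$
The definition of $y_n$ shows that $v_n\in Ty_n$. We also have the identity
$$\|z_n-u\|^2=\|x_n-u\|^2-2\langle x_n-z_n,y_n-u\rangle+\|z_n-y_n\|^2-\|x_n-y_n\|^2,\quad u\in H,\tag{3}$$
and the estimate
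$$\|z_n-y_n\|\le q\|x_n-y_n\|+\|e_n\|.\tag{4}$$
Part (b) of the next lemma is the usual estimate for Tseng's method [3,4].

**Lemma 3.** *The resolvent $J=(Id+\underline rT)^{-1}$ is defined on $H$, and $U=\frac12(J+S):C\to C$ is non-expansive with $Fix(U)=F$. Moreover, there are constants $\gamma,\Gamma>0$ such that the following hold.*

*(a) $\max\{\|x_n-w_n\|,\|z_n-w_n\|\}\le\|x_n-z_n\|\le2\rho_n$ and $\|x_n-Ux_n\|\le4\rho_n$.*

*(b) $\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\gamma\rho_n^2+\Gamma\|e_n\|^2$ for all $u\in F$.*

*(c) Suppose that $e_n\to0$ and that $\{x_n\}$ lies in a set $D\subset C$ satisfying*
$$\inf\{\|x-Ux\|:x\in D,\ d_F(x)\ge\eta\}>0\qquad\text{for every }\eta>0.\tag{5}$$
*Then $d_F(x_n)\to0$ and $\rho_n\to0$.*

**Proof.** For $x\in H$, the mapping $y\mapsto J_{\underline r}(x-\underline rAy)$ is a contraction of $C$, and its fixed point satisfies $x\in y+\underline rTy$. Thus $J$ is defined on $H$, and it is non-expansive because $T$ is monotone. If $Ux=x$ and $u\in F$, then
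$$\|x-u\|^2=\tfrac12\|Jx-u\|^2+\tfrac12\|Sx-u\|^2-\tfrac14\|Jx-Sx\|^2.$$
This forces $Jx=Sx=x$. Hence $Fix(U)=F$, and in particular $F$ is closed and convex.

(a) The first chain follows from $x_n\in C$ and (4). It gives $\|x_n-Sx_n\|\le3\rho_n$. Since $y_n=J(y_n+\underline rv_n)$, we also have $\|x_n-Jx_n\|\le2\|x_n-y_n\|+\|x_n-z_n\|\le4\rho_n$.

(b) For $u\in F$, the inner product in (3) is nonnegative. By (4) and convexity of the square,
$$\|z_n-y_n\|^2\le q\|x_n-y_n\|^2+\frac{\|e_n\|^2}{1-q}.$$
Since $\|Sw_n-u\|\le\|z_n-u\|$, it follows that
$$\begin{aligned}\|x_{n+1}-u\|^2&=\alpha_n\|x_n-u\|^2+(1-\alpha_n)\|Sw_n-u\|^2-\alpha_n(1-\alpha_n)\|x_n-Sw_n\|^2\\&\le\|x_n-u\|^2-a(1-b)(1-q)\big(\|x_n-y_n\|^2+\|x_n-Sw_n\|^2\big)+\frac{\|e_n\|^2}{1-q}.\end{aligned}$$
We can therefore take $\gamma=a(1-b)(1-q)/3$ and $\Gamma=1+1/(1-q)$.

(c) Put $d_n=d_F(x_n)$. Taking $u=Proj_Fx_n$ in (b) gives
$$d_{n+1}^2\le d_n^2-\gamma\rho_n^2+\Gamma\|e_n\|^2.$$
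Fix $\eta>0$, and let $m>0$ be a lower bound for the infimum in (5). For large $n$, we have $\Gamma\|e_n\|^2\le\min\{\eta^2,\gamma m^2/32\}$. If $d_n\ge\eta$, then $\rho_n\ge m/4$, and so $d_{n+1}^2\le d_n^2-\gamma m^2/32$. If $d_n<\eta$, then $d_{n+1}^2\le2\eta^2$. Hence $d_n^2\le2\eta^2$ eventually. This proves $d_n\to0$, and then $\gamma\rho_n^2\le d_n^2+\Gamma\|e_n\|^2\to0$. $\square$

Put $\lambda_n=(1-\alpha_n)r_n$ and $\lambda=(1-b)\underline r$, so that $\lambda\le\lambda_n\le r_n$. Let $f$ be a proper, convex and lower semicontinuous function that attains its minimum. For the problem $(H,Id,0,\partial f)$, algorithm (2) becomes
$$x_n=y_n+r_nv_n+e_n,\qquad v_n\in\partial f(y_n),\qquad x_{n+1}=x_n-\lambda_nv_n.\tag{6}$$
Any pair $(y,v)$ with $v\in\partial f(y)$ occurs as $(y_n,v_n)$ for the choice $e_n=x_n-y-r_nv$.

**Lemma 4.** *In (6), let $\min f=0$ and $Z=f^{-1}(0)$. Then, for $u\in Z$,*
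$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\lambda_n^2\|v_n\|^2-2\lambda_nf(y_n)+2\lambda_nf(u-e_n).\tag{7}$$
*If there are $K,\eta,p>0$ such that $f(x)\le Kd_Z(x)^p$ whenever $d_Z(x)\le\eta$, and if $\sum\|e_n\|^p<\infty$, then $\{x_n\}$ converges weakly to a point of $Z$.*

**Proof.** The subgradient inequality gives
$$\langle v_n,x_n-u\rangle=r_n\|v_n\|^2+\langle v_n,y_n-(u-e_n)\rangle\ge\lambda_n\|v_n\|^2+f(y_n)-f(u-e_n).$$
Expanding $\|x_n-\lambda_nv_n-u\|^2$ yields (7). Under the additional assumptions, $f(u-e_n)\le K\|e_n\|^p$ for large $n$. Hence $\lim_n\|x_n-u\|$ exists and $v_n\to0$. Since $\rho_n\le2r_n\|v_n\|+2\|e_n\|\to0$, Lemmas 1 and 3(a) apply. $\square$

## 2. Main Results

**Theorem 1.** *Let $(C,S,A,B)$ be a problem with solution set $F$, and let $\{x_n\}$ be generated by (2).*

*(i) If $\sum\|e_n\|^2<\infty$, then $\{x_n\}$ converges weakly to a point of $F$.*

*(ii) If $e_n\to0$ and $F$ has nonempty interior, then $\sum\|x_{n+1}-x_n\|<\infty$ and $\{x_n\}$ converges strongly to a point of $F$.*

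*(iii) If $e_n\to0$ and $F$ is an affine subspace of finite codimension, then $\{x_n\}$ converges strongly to $Proj_Fx_0$.*

**Proof.** (i) By Lemma 3(b), $\lim_n\|x_n-u\|$ exists for each $u\in F$, and $\rho_n\to0$. Lemmas 1 and 3(a) finish the proof.

(ii) We first bound $Q_n:=\|z_n-y_n\|^2-\|x_n-y_n\|^2$ in a different way. If $Q_n>0$, then (4) shows that both $\|x_n-y_n\|$ and $\|z_n-y_n\|$ are at most $\|e_n\|/(1-q)$. These two norms differ by at most $\|x_n-z_n\|$. Hence, whatever the sign of $Q_n$,
$$Q_n\le\frac{2\|e_n\|}{1-q}\|x_n-z_n\|.$$

Let $F$ contain the closed ball with center $u_0$ and radius $2R>0$, and let $\|u-u_0\|\le R$. Monotonicity gives $\langle x_n-z_n,y_n-u'\rangle\ge0$ whenever $\|u'-u\|\le R$. Therefore $\langle x_n-z_n,y_n-u\rangle\ge R\|x_n-z_n\|$, and (3) gives
$$\|z_n-u\|^2\le\|x_n-u\|^2-2\Big(R-\frac{\|e_n\|}{1-q}\Big)\|x_n-z_n\|.$$
Consequently, as soon as $\|e_n\|\le(1-q)R$, we have $\|x_{n+1}-u\|\le\|x_n-u\|$ for all such $u$.

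We conclude by the classical argument for sequences that are Fejér monotone with respect to a ball [1, Chapter 5]. Choosing $u-u_0$ of length $R$ in the direction of $x_n-x_{n+1}$ gives
$$2R\|x_{n+1}-x_n\|\le\|x_n-u_0\|^2-\|x_{n+1}-u_0\|^2.$$
Thus $\sum\|x_{n+1}-x_n\|<\infty$, and $x_n$ converges strongly to some $\bar x\in C$. Lemma 3(b) now gives $\rho_n\to0$, so $U\bar x=\bar x$.

(iii) Put $V=F-F$. The function $u\mapsto\|x_{n+1}-u\|^2-\|x_n-u\|^2$ is affine, with gradient $2(x_n-x_{n+1})$. By Lemma 3(b), it is bounded above on $F$. Hence $x_{n+1}-x_n\in V^\perp$, and the whole sequence lies in
$$D=C\cap(\bar u+V^\perp),\qquad\text{where }\bar u=Proj_Fx_0.$$
On $D$ we have $d_F(x)=\|x-\bar u\|$, so it is enough to verify (5).

Put $G=Id-U$ and fix $\eta>0$. The set $\{x'\in D:\|x'-\bar u\|=\eta\}$ is compact and disjoint from $F$, so $\|Gx'\|\ge\mu$ on it for some $\mu>0$. Let $x\in D$ with $\|x-\bar u\|\ge\eta$, and let $x'$ be the point of $[\bar u,x]$ at distance $\eta$ from $\bar u$. Since $G$ is monotone and $U$ is non-expansive,
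$$\eta\|Gx\|\ge\langle Gx,x'-\bar u\rangle\ge\langle Gx',x'-\bar u\rangle\ge\tfrac12\|Gx'\|^2\ge\tfrac12\mu^2.$$
Thus (5) holds, and Lemma 3(c) gives $x_n\to\bar u$. $\square$

The next theorem treats all remaining sets. The function $f$ in it depends neither on the error bound nor on the starting point.

**Theorem 2.** *Let $Z\subset H$ be a nonempty closed convex set with empty interior.*

*(i) If $Z$ is not affine and $p\in[2,\infty)$, there is a Lipschitz continuous convex function $f:H\to\mathbb R$ with minimizer set $Z$ such that $(H,Id,0,\partial f)$ tolerates an error bound $\{\varepsilon_n\}$ if and only if $\sum\varepsilon_n^p<\infty$.*

*(ii) If $Z$ is an affine subspace of infinite codimension, there is a continuous convex function $f:H\to\mathbb R$ with minimizer set $Z$ such that $(H,Id,0,\partial f)$ tolerates an error bound $\{\varepsilon_n\}$ if and only if $\sum\varepsilon_n^2<\infty$.*

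*In both cases, if the series diverges, then for every $x_0$ there are errors with $\|e_n\|\le\varepsilon_n$ for which $\{x_n\}$ has no weak limit.*

**Proof.** We prove (i) in three steps.

*Step 1. The function $f$.* Choose $\hat x\notin Z$ in the affine hull of $Z$, and put $g=\hat x-Proj_Z\hat x$. Then $\sup_Z\langle g,\cdot\rangle<\langle g,\hat x\rangle$. This functional is not constant on $Z$, since otherwise it would be constant on the affine hull. By changing its sign, rescaling and adding a constant, we obtain a continuous affine function $h_0$ with $\inf_Zh_0=1$ and with $\sup_Zh_0$ equal to $2$ or $\infty$. Define
$$h_1=3-h_0\quad\text{if }\sup\nolimits_Zh_0=2,\qquad h_1=h_0\quad\text{if }\sup\nolimits_Zh_0=\infty.$$
In either case,
$$1\le h_i\le2h_j\quad\text{on }Z,\qquad i,j\in\{0,1\}.\tag{8}$$
The gradients $g_0,g_1$ of $h_0,h_1$ have the same norm $\Lambda>0$. For $k\ge2$, let $h_k=h_0$ if $k$ is even and $h_k=h_1$ if $k$ is odd. Put $\delta_k=12^{-k}$, $\kappa=1/(32\bar r)$, and
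$$f_k(x)=\kappa\,\delta_k^{p-1}\big(d_Z(x)-\delta_kh_k(x)\big),\qquad f=\sup_{k\ge0}f_k.$$
Near $Z$, the piece $f_k$ responds to errors of size about $\delta_k$, and it pushes the iterate in the direction in which $h_k$ increases.

Each $f_k$ is convex, $\kappa(1+\Lambda)$-Lipschitz continuous and negative on $Z$. Also, $f_k\to0$ pointwise. Hence $f$ is convex, $\kappa(1+\Lambda)$-Lipschitz continuous, nonnegative and zero on $Z$.

If $d_Z(x)\le1/(2\Lambda)$, then $h_k(x)\ge1/2$ for all $k$. In this case $f_k(x)>0$ implies $\delta_k<2d_Z(x)$, and so
$$f(x)\le2^{p-1}\kappa\,d_Z(x)^p.\tag{9}$$
For a lower bound, let $y\notin Z$ and $M\ge\max\{h_0(y),h_1(y),d_Z(y)\}$. Choose $k$ with $d_Z(y)/(24M)<\delta_k\le d_Z(y)/(2M)$. Then
$$f(y)\ge f_k(y)\ge c_M\,d_Z(y)^p,\qquad c_M:=\tfrac12\kappa(24M)^{1-p}.\tag{10}$$
Thus the minimizer set of $f$ is $Z$. By (9) and Lemma 4, every error bound with $\sum\varepsilon_n^p<\infty$ is tolerated.

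*Step 2. One controlled iteration.* Fix $i\in\{0,1\}$, $u\in Z$ and $R>0$. We claim that there is $\sigma>0$ with the following property. Whenever
$$\|x_n-u\|\le R,\qquad h_i(x_n)\le h_i(u)-\tfrac14,\qquad 0\le\varepsilon\le1,$$
one can choose $e_n$ with $\|e_n\|\le\varepsilon$ such that
$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\sigma\varepsilon^p.\tag{11}$$

For $\varepsilon=0$ this follows from (7), so let $\varepsilon>0$ and write $x=x_n$. Let $M\ge R+1$ be an upper bound for $h_0$ and $h_1$ on the ball with center $u$ and radius $R+2$. Fix a positive number
$$\theta\le\min\{1/(6M),\,1/(12\Lambda)\}.$$
Let $k\ge0$ be the smallest integer with $k\equiv i\pmod2$ and $\delta_k\le\theta\varepsilon$, and write $\delta=\delta_k$. Then $\theta\varepsilon/144<\delta\le\theta\varepsilon$. It therefore suffices to obtain a decrease by a fixed positive multiple of $\delta^p$.

Suppose first that $d_Z(x)\ge\delta$. Take $e_n=0$. Then $\|y_n-u\|\le R$, so (10) applies to $y_n$. Since $\delta\le d_Z(y_n)+\bar r\|v_n\|$, we have $d_Z(y_n)\ge\delta/2$ or $\|v_n\|\ge\delta/(2\bar r)$. By (7), (10) and $\delta^2\ge\delta^p$, the squared distance to $u$ decreases by at least
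$$\min\{2^{1-p}\lambda c_M,\ \lambda^2/(4\bar r^2)\}\,\delta^p.$$

Suppose next that $d_Z(x)<\delta$. Since $Z$ has empty interior, there is $x'\notin Z$ with $\|x'-x\|\le\delta/8$. Put $s=Proj_Zx'$ and $\nu=(x'-s)/\|x'-s\|$. Then $\nu\in N_Z(s)$ and $\|x-s\|\le2\delta$. Moreover,
$$\langle\nu,x-u\rangle=\langle\nu,x-x'\rangle+\|x'-s\|+\langle\nu,s-u\rangle\ge-\delta/8.\tag{12}$$
Put $h=h_i(s)\in[1,M]$ and $y=s+3\delta h\nu$. Then $d_Z(y)=3\delta h$ and $\nu\in\partial d_Z(y)$. For $j=0,1$, we have $|h_j(y)-h_j(s)|\le3\delta h\Lambda\le h/4$. Together with (8), this gives $h_i(y)\le5h/4$ and $h_j(y)\ge h/4$. It follows that
$$f_k(y)\ge\tfrac74\kappa\delta^ph,\qquad f_m(y)\le0\quad(m<k),\qquad f_m(y)\le\tfrac14\kappa\delta^ph\quad(m>k).$$
For the second inequality we used $\delta_mh_m(y)\ge12\delta\cdot h/4=d_Z(y)$, and for the third we used $\delta_m^{p-1}\le\delta^{p-1}/12$. Hence $f(y)=f_k(y)$, and therefore
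$$v:=\kappa\delta^{p-1}(\nu-\delta g_i)\in\partial f(y),\qquad\|v\|\le2\kappa\delta^{p-1}\le2\kappa\delta.$$

Take $e_n=x-y-r_nv$. This error is admissible, because
$$\|e_n\|\le2\delta+3M\delta+2\bar r\kappa\delta\le6M\delta\le\varepsilon.$$
By (6), it produces $x_{n+1}=x-\lambda_nv$. From (12) and $h_i(u)-h_i(x)\ge1/4$, we get
$$\langle v,x-u\rangle=\kappa\delta^{p-1}\big(\langle\nu,x-u\rangle+\delta(h_i(u)-h_i(x))\big)\ge\tfrac18\kappa\delta^p.$$
Since $4\lambda_n\kappa\le1/8$ and $\delta^{2p-2}\le\delta^p$,
$$\|x_{n+1}-u\|^2-\|x-u\|^2\le-\tfrac14\lambda_n\kappa\delta^p+4\lambda_n^2\kappa^2\delta^{2p-2}\le-\tfrac18\lambda\kappa\delta^p.$$
This proves the claim.

*Step 3. Divergence.* Let $\sum\varepsilon_n^p=\infty$. We may assume that $\varepsilon_n\le1$. Suppose that $x_0,\dots,x_N$ have been constructed, and let $i\in\{0,1\}$ and $u\in Z$. Apply Step 2 with $R=\|x_N-u\|+1$ and $\varepsilon=\varepsilon_n$ for $n=N,N+1,\dots$, as long as $h_i(x_n)\le h_i(u)-1/4$. By (11), the iterates stay within distance $R$ of $u$, and the process cannot continue forever. So, from any state, finitely many admissible steps lead to an iterate with
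$$h_i(x_n)>h_i(u)-\tfrac14.$$

If $\sup_Zh_0=\infty$, repeat this with $i=0$ and points $u$ at which $h_0(u)$ tends to infinity. Then $\sup_nh_0(x_n)=\infty$. If $\sup_Zh_0=2$, choose $u_0,u_1\in Z$ with $h_i(u_i)>15/8$, and use $(0,u_0)$ and $(1,u_1)$ alternately. Then each of the inequalities $h_0(x_n)>13/8$ and $h_0(x_n)<11/8$ holds infinitely often. In both cases $\{h_0(x_n)\}$ has no finite limit, so $\{x_n\}$ has no weak limit. This proves (i).

We turn to (ii). After a translation, $Z$ is a closed linear subspace. Let $\{\xi_k\}_{k\ge1}$ be an orthonormal sequence in $Z^\perp$, and let $W$ be the closed linear span of $Z$ and the $\xi_k$. Define
$$f(x)=\tfrac12d_W(x)^2+\sum_{k\ge1}\varphi_k(\langle x,\xi_k\rangle),\qquad\varphi_k(t)=\begin{cases}t^2/2,&t\ge0,\\ t^2/(2k),&t<0.\end{cases}$$
This function is convex, its gradient is $1$-Lipschitz continuous, and its minimizer set is $Z$. Square-summable bounds are tolerated by Theorem 1(i).

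In (6), each coordinate $t_n=\langle x_n,\xi_k\rangle$ evolves separately. Direct calculation gives two rules.

- If $\langle e_n,\xi_k\rangle=0$, then $t_{n+1}$ is $t_n$ multiplied by a factor in $[0,1]$. This factor is at least $1-\bar r/k$ when $t_n<0$.
- If $\langle e_n,\xi_k\rangle=-\varepsilon_n$ and $|t_n|<\varepsilon_n$, then $t_{n+1}=t_n-\lambda_n(t_n+\varepsilon_n)/(1+r_n)$.

Let $\sum\varepsilon_n^2=\infty$, and suppose that $x_0,\dots,x_N$ have been constructed. Given $N'>N$ and $j\ge1$, take $e_n=-\varepsilon_n\xi_{j+n}$ for $N\le n<N'$. Keep $N'$ fixed and let $j\to\infty$. Since $\langle x_N,\xi_{j+n}\rangle\to0$, the two rules give
$$\langle x_{N'},\xi_{j+n}\rangle\to-\frac{\lambda_n\varepsilon_n}{1+r_n},\qquad N\le n<N'.$$
By Bessel's inequality,
$$\liminf_{j\to\infty}\|x_{N'}\|^2\ge\Big(\frac{\lambda}{1+\bar r}\Big)^2\sum_{n=N}^{N'-1}\varepsilon_n^2.$$
By choosing first $N'$ and then $j$, we can make $\|x_{N'}\|$ as large as we wish. Repeating the construction gives an unbounded sequence, which has no weak limit. $\square$

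Theorem 1, together with the case $p=2$ of Theorem 2, answers the question of Section 1.

**Corollary 1.** *Let $Z$ be a nonempty closed convex subset of a real Hilbert space.*

*(i) If $Z$ has nonempty interior or is an affine subspace of finite codimension, then every problem with solution set $Z$ tolerates every error bound, and the convergence is strong.*

*(ii) Otherwise, an error bound $\{\varepsilon_n\}$ is tolerated by every problem with solution set $Z$ if and only if $\sum\varepsilon_n^2<\infty$.*

For example, on the real line every problem tolerates all vanishing errors. In the plane, the sets in (ii) are exactly the nondegenerate segments and the half-lines. In infinite dimensions, even a single point falls under (ii).

A segment is polyhedral, so polyhedrality of the solution set alone does not help. Polyhedrality of the data does.

**Theorem 3.** *Let $H$ be finite-dimensional, and let $(C,S,A,B)$ be a problem in which $C$ is a polyhedron and the graphs of $S$ and $A+B$ are piecewise polyhedral. If $e_n\to0$, then the sequence (2) converges to a point of $F$.*

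**Proof.** Finite products, finite intersections and linear images of piecewise polyhedral sets are piecewise polyhedral. Hence so are the graphs of $J$ and $Id-U$, and the set $F\times\{0\}$. Lemma 2, applied to the graph of $Id-U$ and to $H\times\{0\}$, shows that (5) holds with $D=C$. By Lemma 3(c), $d_F(x_n)\to0$ and $\rho_n\to0$. It remains to exclude a drift along $F$.

We have
$$x_n-x_{n+1}=(1-\alpha_n)\big[r_nv_n+(z_n-w_n)+(w_n-Sw_n)\big].\tag{13}$$
The pairs $(y_n,v_n)$, $(w_n,z_n-w_n)$ and $(w_n,w_n-Sw_n)$ lie in the graphs of $T$, $N_C$ and $Id-S$, respectively. Each of these graphs is monotone, is piecewise polyhedral and contains $F\times\{0\}$.

Let $(\chi_n,\omega_n)$ be any one of the three sequences of pairs. By Lemma 3(a), $\chi_n-x_n\to0$ and $\omega_n\to0$. Lemma 2 gives points $s_n\in F$ with $s_n-x_n\to0$ such that, for large $n$, the relevant graph contains
$$\big(s_n+\tau(\chi_n-s_n),\ \tau\omega_n\big),\qquad0<\tau\le1.$$
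Monotonicity with respect to $(u,0)$, $u\in F$, gives $\langle\omega_n,s_n+\tau(\chi_n-s_n)-u\rangle\ge0$. Letting $\tau\downarrow0$, we obtain $\omega_n\in N_F(s_n)$.

Let $\Pi$ be the orthogonal projection onto the linear span $V$ of $F-F$. Choose $u_0$ in the relative interior of $F$ and $R>0$ such that $u_0+w\in F$ for all $w\in V$ with $\|w\|\le R$. Since $\omega_n\in N_F(s_n)$ and $s_n-u_0\in V$,
$$\langle\Pi\omega_n,s_n-u_0\rangle\ge R\|\Pi\omega_n\|.$$
For large $n$ we have $\|s_n-x_n\|\le R/2$, and therefore $\langle\Pi\omega_n,x_n-u_0\rangle\ge\frac R2\|\Pi\omega_n\|$.

Put $\Delta_n=\Pi(x_n-x_{n+1})$. Adding the three inequalities with the weights in (13) gives $\langle\Delta_n,x_n-u_0\rangle\ge\frac R2\|\Delta_n\|$. Since $\Delta_n\to0$, for large $n$ we obtain
$$\begin{aligned}\|\Pi(x_{n+1}-u_0)\|^2&\le\|\Pi(x_n-u_0)\|^2-R\|\Delta_n\|+\|\Delta_n\|^2\\&\le\|\Pi(x_n-u_0)\|^2-\tfrac R2\|\Delta_n\|.\end{aligned}$$
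Thus $\sum\|\Delta_n\|<\infty$, and $\{\Pi x_n\}$ converges. Finally, $\|(Id-\Pi)(x_n-u_0)\|\le d_F(x_n)\to0$. Hence $\{x_n\}$ converges, and its limit lies in $F$. $\square$

## 3. Applications

We now specialize the results to variational inequalities, convex minimization and equilibrium problems. The parameters continue to satisfy (1).

Let $VI(C,A)$ be the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. For $B=N_C$ and $S=Id$, we have $F=VI(C,A)$, and (2) reads
$$\begin{cases}y_n=Proj_C(x_n-r_nAx_n-e_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)Proj_C(y_n-r_nAy_n+r_nAx_n+e_n).\end{cases}\tag{14}$$
If $C$ is a polyhedron and $A$ is affine, then the graph of $A+N_C$ is piecewise polyhedral. Theorem 3 therefore gives the following result.

**Theorem 4.** *Let $C\subset\mathbb R^m$ be a polyhedron, and let $A$ be affine, monotone and $L$-Lipschitz continuous, with $\bar rL<1$ and $VI(C,A)\ne\emptyset$. If $x_0\in C$ and $e_n\to0$, then the sequence (14) converges to a point of $VI(C,A)$.*

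This covers matrix games and the primal-dual formulations of solvable linear and convex quadratic programs. The solution need not be unique, and the errors may decay arbitrarily slowly.

For nonlinear $A$, square summability is needed even in smooth unconstrained minimization. When $C=H$, (14) is the extragradient iteration
$$y_n=x_n-r_nAx_n-e_n,\qquad x_{n+1}=x_n-\lambda_nAy_n.\tag{15}$$

**Theorem 5.** *Let $0<L<1/\bar r$, and let $Z$ be a set as in Corollary 1(ii). There is a convex function with minimizer set $Z$ and $L$-Lipschitz continuous gradient $A$ such that $(H,Id,A,0)$ tolerates exactly the square-summable error bounds.*

**Proof.** Sufficiency follows from Theorem 1(i), so we only need to produce divergence.

Suppose that $Z$ is affine. Take $A=L\nabla f$, with $f$ from the proof of Theorem 2(ii). For (15), the first coordinate rule in that proof holds with $1-1/k$ in place of $1-\bar r/k$. In the second rule, $t_{n+1}\to-\lambda_nL\varepsilon_n$ as $t_n\to0$. The same choice of errors gives an unbounded sequence.

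Suppose that $Z$ is not affine. Take $f$ from the proof of Theorem 2(i) with $p=2$, and put
$$A=L\big(Id-(Id+L^{-1}\partial f)^{-1}\big).$$
This is the gradient of a Moreau envelope of $f$. It is $L$-Lipschitz continuous, its zero set is $Z$, and $A(y+v/L)=v$ whenever $v\in\partial f(y)$. We verify the claim of Step 2 for (15). We keep the notation of that step and require in addition that $\theta\le1/(6M+2\kappa/L)$. The case $\varepsilon=0$ follows from Lemma 3(b).

If $d_Z(x)\ge\delta$, take $e_n=0$. The point $y'=x-Ax/L$ satisfies $Ax\in\partial f(y')$ and $\|y'-u\|\le R$. By (10),
$$c_Md_Z(y')^2\le f(y')\le\|Ax\|\,d_Z(y').$$
Hence $\delta\le(1/c_M+1/L)\|Ax\|$. Since $\rho_n\ge\underline r\|Ax\|$, Lemma 3(b) gives a decrease by a fixed positive multiple of $\delta^2$.

If $d_Z(x)<\delta$, use the pair $(y,v)$ constructed in Step 2, and take $e_n=x-r_nAx-y-v/L$. Since $r_n\|Ax\|\le r_nLd_Z(x)\le\delta$,
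$$\|e_n\|\le(3+3M+2\kappa/L)\delta\le\varepsilon.$$
Then $Ay_n=v$ and $x_{n+1}=x-\lambda_nv$, so the estimate of Step 2 is unchanged. Step 3 now applies as before. $\square$

Next, let $f$ be proper, convex and lower semicontinuous, with minimizer set $Z\ne\emptyset$. Algorithm (6) can be written as
$$\begin{cases}y_n=\arg\min_{y\in H}\Big\{f(y)+\dfrac{\|y-x_n+e_n\|^2}{2r_n}\Big\},\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)(y_n+e_n).\end{cases}\tag{16}$$
Lemma 4, Theorem 2(i) and (9) show that flatter objectives tolerate larger errors, and they identify the exact exponent.

**Theorem 6.** *Let $p\in[2,\infty)$. Suppose that, for some $K,\eta>0$,*
$$f(x)-\min f\le Kd_Z(x)^p\qquad\text{whenever }d_Z(x)\le\eta.$$
*If $\sum\|e_n\|^p<\infty$, then the sequence (16) converges weakly to a minimizer of $f$. For every non-affine closed convex set $Z\neq\emptyset$ with empty interior, some function with minimizer set $Z$ satisfies this hypothesis and tolerates no error bound with $\sum\varepsilon_n^p=\infty$.*

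Finally, consider the equilibrium problem [17] of finding $x\in C$ with $\Theta(x,y)\ge0$ for all $y\in C$. Here $\Theta:C\times C\to\mathbb R$ is assumed to satisfy, for all $x,y,z\in C$:

- $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$;
- $\Theta(x,\cdot)$ is convex and lower semicontinuous;
- $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$.

Define
$$B_\Theta x=\{v\in H:\Theta(x,y)\ge\langle v,y-x\rangle\text{ for all }y\in C\}$$
for $x\in C$, and $B_\Theta x=\emptyset$ otherwise. By [18], $B_\Theta$ is maximally monotone, and its zeros are the solutions of the equilibrium problem.

**Theorem 7.** *Both parts of Corollary 1 remain true when only problems of the form $(C,S,0,B_\Theta)$, with $\Theta$ as above, are admitted.*

**Proof.** The convergence statements are special cases of Theorem 1. For necessity in (ii), take $C=H$, $S=Id$ and $\Theta(x,y)=f(y)-f(x)$, where $f$ is the continuous convex function of Theorem 2 with $p=2$. Then $\Theta$ has the required properties, and $B_\Theta=\partial f$. $\square$
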